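# A LEVEL BUNDLE METHOD WITH SPORADICALLY ACCURATE LINEARIZATIONS FOR CONSTRAINED CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feasible convex programs whose real-valued objective and constraint functions are known only through affine minorants with unknown errors. Under Slater's condition, Kiwiel's method of centers is asymptotically accurate to within upper bounds on these errors. We give a level bundle method whose asymptotic accuracy is set by the *smallest* error in each window of about $\sqrt k/3$ calls starting at call $k$, provided these window minima are bounded for the objective. It needs no Slater point, global Lipschitz continuity, or bounded feasible set. For Lipschitz functions and a given bound $R$ on the distance to a solution, $N=4n^2$ calls give accuracy $\epsilon(B)+O(LR\sqrt{B/N})$ in both objective and constraint, simultaneously for all $B\le N/4$. Here $L$ is the function's Lipschitz constant and $\epsilon(B)$ is an accuracy reached at least once in every $B$ calls; the method knows none of these quantities. For deterministic methods in high dimension and $\epsilon(B)\le LR/2$, the bound is optimal up to the constant in its second term. No deterministic method can always attain the lower limit of the errors. We apply the results to column generation with heuristic pricing.

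**Key words.** nondifferentiable optimization, convex programming, level bundle methods, inexact oracles, oracle complexity, column generation

**AMS subject classifications.** 65K05, 90C25, 90C60

## 1. Introduction.

Consider the convex program

$$f_*:=\inf\{f(u):u\in U\},\qquad U:=\{u\in C:h(u)\le0\},\tag{1.1}$$

where $C\subset\mathbb R^m$ is a simple closed convex set, $f,h:\mathbb R^m\to\mathbb R$ are convex, and $U\neq\emptyset$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. At its $k$th call, made at a *trial point* $u^k\in C$, an oracle returns affine functions

$$f_k(\cdot)\le f(\cdot),\qquad h_k(\cdot)\le h(\cdot)\tag{1.2}$$

with gradients $g_f^k$ and $g_h^k$. The *evaluation errors*

$$\epsilon_f^k:=f(u^k)-f_k(u^k),\qquad \epsilon_h^k:=h(u^k)-h_k(u^k)\tag{1.3}$$

are never revealed. The answers may depend on the whole history, so two calls at the same point may give different answers.

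Kiwiel [Kiw08, Thms. 3.8–3.10] treats the case where (1.1) has a Slater point and the errors have unknown upper bounds $\epsilon_f$, $\epsilon_h$. His proximal method of centers asymptotically finds points with $f\le f_*+\epsilon_f$ and $h\le\epsilon_h$, with no boundedness assumption on the problem. The tolerances can be replaced by the errors at the prox centers [Kiw08, Rem. 3.11(ii)], but one poor answer may still decide the outcome. For example, let $C=\mathbb R$, $f=|\cdot|$, $h\equiv-1$, $u^1=1$, and $f_1\equiv0$. That method stops at $u^1$, even if every later answer would have been exact.

We show that the attainable accuracy is governed by the *best* answers that recur often enough, even though they cannot be recognized. Let

$$\epsilon_f^\infty:=\limsup_{k\to\infty}\ \min_{j\in W_k}\epsilon_f^j,\qquad W_k:=\{j\in\mathbb N:k\le j<k+\sqrt k/3\},\tag{1.4}$$

and define $\epsilon_h^\infty$ likewise. If $\epsilon_f^\infty<\infty$, the whole sequence of incumbents $\hat u^k$ of our method satisfies (Theorem 3.5)

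$$\limsup_k f(\hat u^k)\le f_*+\epsilon_f^\infty,\qquad \limsup_k h(\hat u^k)\le\epsilon_h^\infty.\tag{1.5}$$

In the setting of [Kiw08] we have $\epsilon_f^\infty\le\epsilon_f$ and $\epsilon_h^\infty\le\epsilon_h$, so (1.5) gives the accuracy stated above without Slater's condition. More generally, the accurate answers may have density zero, they may occur at different calls for $f$ and $h$, and the other errors may be unbounded.

We also obtain an optimal efficiency estimate. Let $\epsilon_f(B)$ be the least number such that any $B$ consecutive calls include one with $\epsilon_f^k\le\epsilon_f(B)$, and define $\epsilon_h(B)$ likewise. Suppose that $f$ and $h$ have Lipschitz constants $L_f$ and $L_h$, and that a solution lies within distance $R$ of the starting point. Given only $R$ and a budget of $N=4n^2$ calls, the method finds $\hat u\in C$ with (Theorem 3.3)

$$f(\hat u)-f_*\le\min_{1\le B\le N/4}\Big\{\epsilon_f(B)+20L_fR\sqrt{B/N}\Big\},\tag{1.6a}$$

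$$h(\hat u)\le\min_{1\le B\le N/4}\Big\{\epsilon_h(B)+12L_hR\sqrt{B/N}\Big\}.\tag{1.6b}$$

Its subproblems have $O(\log N)$ linear constraints besides those of $C$. Three constraints suffice for (1.5), and for (1.6) restricted to $B\le\sqrt N/2$. If a resolution is prescribed instead of a budget, $R$ need not be known (Corollary 3.4).

Two lower bounds for deterministic methods complement these results. In high dimension, and for errors of at most $L_fR/2$ and $L_hR/2$, only the constants 20 and 12 in (1.6) can be improved, even by a method that knows $B$ and the errors (Theorem 3.7). Moreover, $\epsilon_f^\infty$ cannot be replaced by $\liminf_k\epsilon_f^k$ (Theorem 3.8), although windows of any *prescribed* length can be accommodated (section 4.1).

Among other inexact bundle methods, the proximal ones are analyzed in a unified way in [OSL14], and constrained level methods for compact $C$ are given in [AcO14]. Oracles with on-demand accuracy [OlS14] may give rough answers, but must be accurate when a target is met. The methods of [MOZ17] accept uncontrolled linearizations, but also call a designated fine oracle. In these last two settings the method knows which answers it can trust.

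For exact oracles, switching subgradient methods attain the order $N^{-1/2}$ with no dependence on multipliers [BDG+17]. Their extension to approximate subgradients in [Sto20] uses the constraint values and the error bound in its switching test. The parameter-free constrained methods of [DLL24, LiZ26] exploit smoothness or growth, which we do not, but they work with exact oracles. If $B$ were known, the factor $\sqrt B$ in (1.6) could be obtained by repeating every call $B$ times in a method that is optimal for $B=1$. The point of (1.6) is that one run serves all $B$, with no logarithmic loss and with coefficient one on the unknown errors. To our knowledge, (1.5) and (1.6) are new.

Several of our ingredients are borrowed. Level methods originate in [LNN95], and decreasing target levels appear in [BKL95]. Projecting a fixed point onto a set that includes an aggregate halfspace goes back to [Hau68]; see [BTN05, BeO14] for bundle versions. Constraint tests normalized by the subgradient norm are used in [Sto20]. Accepting a candidate after it survives a series of tests is a standard device in learning theory [Ang88], and our storage rule resembles the exponential histograms of [DGIM02]. What we add is a cut tolerance that grows with the age of the trial point, together with a descent test that balances the number of calls against the distance traveled.

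Section 2 describes the method. Section 3 contains the convergence analysis and the lower bounds. Some modifications are collected in section 4, and section 5 treats column generation.

## 2. The level bundle method.

**2.1. Level sets and aggregate halfspaces.** The method consists of finite *runs*. A run uses a center $\bar u\in C$, a radius $R>0$, and an integer $n\ge1$. Put

$$\delta:=R/n,\qquad S:=\{u\in C:|u-\bar u|\le R\},\qquad f_R:=\inf_{U\cap S}f,$$

with $f_R=\infty$ if $U\cap S=\emptyset$. For a *level* $\tau\in\mathbb R\cup\{\infty\}$, let

$$T(\tau):=\{u\in U:f(u)\le\tau\}.$$

This is the part of $C$ on which the improvement function $\max\{f-\tau,h\}$ of the method of centers is nonpositive.

Past information is stored in the sets $H(x):=\{u:\langle x-\bar u,u-x\rangle\ge0\}$. If $x$ is the projection of $\bar u$ onto a closed convex set $X$, then $X\subset H(x)$. Expanding $|u-\bar u|^2$ around $x$ gives

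$$|u-x|^2\le|u-\bar u|^2-|x-\bar u|^2\quad\text{for all }u\in H(x).\tag{2.1}$$

**2.2. An overview of a run.** By (1.2), a high answer proves that the trial point is poor, whereas a low answer proves nothing. We therefore keep calling the oracle at the same point until that point is refuted or has survived long enough.

Let $\tau_k$ be the current level, and let the *age* $a_k$ count the calls made in the current test of $u^k$. The point survives call $k$ if

$$f_k(u^k)\le\tau_k+\delta\sqrt{a_k}\,|g_f^k|\quad\text{and}\quad h_k(u^k)\le\delta\sqrt{a_k}\,|g_h^k|.\tag{2.2}$$

Otherwise the next trial point is the projection of $\bar u$ onto

$$X_k:=\{u\in C:f_k(u)\le\tau_k,\ h_k(u)\le0\}\cap\bigcap_{j\in J^k}H(u^j),\tag{2.3}$$

where $k\in J^k\subset\{1,\dots,k\}$. The tolerance in (2.2) makes this step increase $|u^k-\bar u|^2/\delta^2$ by more than $a_k$. Thus the progress pays for all calls spent on the refuted point.

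The level starts at $\infty$ and never increases, so all stored halfspaces remain valid. If it has been updated $l_k$ times so far, it is updated again when $u^k$ survives and

$$k\ge n^2+nl_k+|u^k-\bar u|^2/\delta^2.\tag{2.4}$$

We shall see that when (2.4) holds, neither the level nor the distance from $\bar u$ has changed much in the recent past, on any time scale.

**2.3. Halfspace selection.** The smallest choice in (2.3) is $J^k=\{k\}$. To cover long windows we use

$$J_*^k:=\{j\in\{1,\dots,k\}:\ 2^p\text{ divides }j-1\text{ and }k-j<2^{p+1}\text{ for some integer }p\ge0\}.\tag{2.5}$$

For each $p$, this set contains the last two indices congruent to 1 modulo $2^p$ (or the only one). Passing from $p$ to $p+1$ adds at most one index, and adds none once $2^{p+1}\ge k$. Hence $|J_*^k|\le2+\log_2k$. Also $k\in J_*^k$ and $J_*^{k+1}\subset J_*^k\cup\{k+1\}$, so a discarded index is never needed again.

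**2.4. The method.** We first state a single run.

ALGORITHM 2.1.

*Step 0 (initialization).* Given $\bar u$, $R$, and $n$, set $u^1:=\bar u$, $\tau_1:=\infty$, $a_1:=1$, $l_1:=0$, and $k:=1$.

*Step 1 (oracle call).* Obtain $f_k$ and $h_k$ at $u^k$.

*Step 2 (survival test).* If (2.2) holds, go to Step 4.

*Step 3 (projection).* Choose $J^k$ and form $X_k$ by (2.3). If $X_k\cap S=\emptyset$, set $\hat\tau:=\tau_k$ and stop. Otherwise set $u^{k+1}:=\arg\min_{X_k}|\cdot-\bar u|$, $a_{k+1}:=1$, $\tau_{k+1}:=\tau_k$, $l_{k+1}:=l_k$ (*projection step*), and go to Step 6.

*Step 4 (descent test).* Set $u^{k+1}:=u^k$. If (2.4) fails, set $a_{k+1}:=a_k+1$, $\tau_{k+1}:=\tau_k$, $l_{k+1}:=l_k$ (*null step*), and go to Step 6.

*Step 5 (descent step).* Set $\hat u:=u^k$. If $l_k=0$, pick $j\in\{k-a_k+1,\dots,k\}$ maximizing $f_j(u^k)$, and set $v:=f_j(u^k)$, $\gamma:=|g_f^j|$. In all cases set

$$l_{k+1}:=l_k+1,\qquad\tau_{k+1}:=v-l_{k+1}\gamma\delta,\qquad a_{k+1}:=1.$$

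If $l_{k+1}=2n$, set $\hat\tau:=\tau_{k+1}$ and stop.

*Step 6 (loop).* Replace $k$ by $k+1$ and return to Step 1.

A *test* is a maximal block of consecutive iterations with ages $1,2,\dots$. The quantities $u^k$, $\tau_k$, and $l_k$ are constant during a test. A test is *passed* if it ends at Step 5 and *failed* if it ends at Step 3. The run returns $\hat\tau$ and, if some test was passed, the point $\hat u$ of the last passed test. Lemma 3.1 will show that a passed test has at least $n$ calls.

The following restart scheme enlarges the radius only after the current ball has been dealt with. This is what removes the need for global Lipschitz continuity.

ALGORITHM 2.2.

*Step 0 (initialization).* Select $\bar u\in C$ and positive radii $R_i\uparrow\infty$. Set $i:=s:=1$ and take $\bar u$ as the incumbent.

*Step 1 (run).* Execute Algorithm 2.1 with $R:=R_i$ and $n:=2^s$. If no test was passed, increase $i$ by 1 and go to Step 3.

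*Step 2 (acceptance).* If each of the first $n$ calls $j$ of the last passed test satisfies

$$f_j(\hat u)\le\hat\tau+1/i\quad\text{and}\quad h_j(\hat u)\le1/i,\tag{2.6}$$

*accept* $\hat u$ as the new incumbent and increase $i$ by 1.

*Step 3 (loop).* Increase $s$ by 1 and return to Step 1.

*Remark 2.3.* (i) For polyhedral $C$, Step 3 of Algorithm 2.1 is a quadratic programming problem. Null and descent steps solve no subproblem.

(ii) Step 5 and the test (2.6) can be implemented with running maxima, so they require no stored linearizations.

## 3. Convergence.

Sections 3.1 and 3.2 deal with one run, whose calls are numbered from 1. Section 3.3 deals with Algorithm 2.2, and section 3.4 gives the lower bounds.

**3.1. The length of a run and its final level.** The two lemmas of this subsection hold for arbitrary errors. Let $\rho_k:=|u^k-\bar u|$. Step 3 ensures that $u^k\in S$ for all $k$.

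LEMMA 3.1. (i) *At a projection step, $\rho_{k+1}^2-\rho_k^2\ge|u^{k+1}-u^k|^2>\delta^2a_k$. In particular, $\rho_k$ is nondecreasing.*

(ii) *The first passed test has at least $n^2$ calls, and every passed test has at least $n$ calls.*

(iii) *The run stops after fewer than $4n^2$ calls.*

(iv) *If a descent step occurs at iteration $k$, then for all $j\le k$,*

$$n(l_k-l_j)+(\rho_k^2-\rho_j^2)/\delta^2<k-j+1.\tag{3.1}$$

*Proof.* (i) The first inequality is (2.1), because $u^{k+1}\in H(u^k)$. If the first condition in (2.2) fails, then $f_k(u^{k+1})\le\tau_k$ gives

$$|g_f^k|\,|u^{k+1}-u^k|\ge f_k(u^k)-f_k(u^{k+1})>\delta\sqrt{a_k}\,|g_f^k|.$$

Hence $g_f^k\neq0$ and $|u^{k+1}-u^k|>\delta\sqrt{a_k}$. If the second condition fails, use $h_k(u^{k+1})\le0$ in the same way.

(ii) Define

$$d_k:=n^2+nl_k+\rho_k^2/\delta^2-k+1.$$

Then $d_1=n^2$, and (2.4) says that $d_k\le1$. A null step has $d_k>1$ and $d_{k+1}=d_k-1$. A projection step has $d_{k+1}>d_k-1+a_k$ by (i). A descent step has $d_{k+1}=d_k-1+n$. By induction, $d_k>0$ for all $k$.

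Suppose a test starts at iteration $j$ and ends at iteration $k$, so that $d_k=d_j-a_k+1$. If it fails and the run continues, then $d_{k+1}>d_j$. If it is passed, then $a_k\ge d_j$ and $d_{k+1}>n-1$. Consequently $d_j\ge n^2$ at the start of every test up to and including the first passed one, and $d_j>n-1$ at the start of every later test. Since $a_k$ is an integer, (ii) follows.

(iii) At every iteration, $d_k>0$, $l_k\le2n-1$, and $\rho_k\le n\delta$. Hence $k\le4n^2-n$.

(iv) The left side of (3.1) equals $d_k-d_j+k-j$, where $d_k\le1$ and $d_j>0$. ∎

LEMMA 3.2. *We have $\hat\tau\le f_R$. In particular, if $U\cap S\ne\emptyset$, then some test is passed.*

*Proof.* We claim that $T(\tau_k)\subset H(u^j)$ for all $j\le k$. This holds for $k=1$, since $H(\bar u)=\mathbb R^m$. Suppose it holds for $k$. If Step 3 is entered, then (1.2) gives $T(\tau_k)\subset X_k$, and a projection step gives $X_k\subset H(u^{k+1})$. At the other steps, $u^{k+1}=u^k$. Since $T(\tau_{k+1})\subset T(\tau_k)$, the claim holds for $k+1$.

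If the run stops at Step 3, then $T(\hat\tau)\cap S\subset X_k\cap S=\emptyset$, so $\hat\tau\le f_R$. If it stops at Step 5, let $j$ be the index that defined $v$ and $\gamma$. For every $u\in S$,

$$f(u)\ge f_j(u)\ge v-\gamma|u-u^j|\ge v-2R\gamma=\hat\tau.$$

Finally, if no test is passed, then $\hat\tau=\infty$, and hence $U\cap S=\emptyset$. ∎

Suppose that some test is passed. Let $k_1$ be the first iteration of the first passed test, and let $\hat k$ be the last descent iteration, so that $\hat u=u^{\hat k}$. Put $\sigma_k:=v-l_k\gamma\delta$, which equals $\tau_k$ when $l_k\ge1$. Then

$$\hat\tau=\sigma_{\hat k}-\gamma\delta\ge v-2R\gamma.\tag{3.2}$$

Moreover,

$$f_k(u^k)\le\sigma_k+\delta\sqrt{a_k}\,|g_f^k|\quad\text{whenever }k\ge k_1\text{ and (2.2) holds}.\tag{3.3}$$

For $l_k\ge1$, this is (2.2). For $l_k=0$, iteration $k$ belongs to the first passed test, so $f_k(u^k)\le v=\sigma_k$.

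**3.2. The case of Lipschitz functions.** For a run with $K$ calls and an integer $1\le B\le K$, let

$$\epsilon_f(B):=\max_{1\le k\le K-B+1}\ \min_{k\le j<k+B}\epsilon_f^j,$$

and define $\epsilon_h(B)$ in the same way. If a test is passed, then $K\ge n^2$ by Lemma 3.1(ii). In this subsection we assume that

$$f,\ h\text{ are }L_f\text{-},\ L_h\text{-Lipschitz on }S,\quad\text{and}\quad|g_f^k|\le L_f,\ \ |g_h^k|\le L_h\ \text{ for all }k.\tag{3.4}$$

If $f$ and $h$ have these Lipschitz constants on $\mathbb R^m$, the bounds on the gradients follow from (1.2).

THEOREM 3.3. *Suppose that $U\cap S\neq\emptyset$ and (3.4) holds. After fewer than $4n^2$ calls, Algorithm 2.1 returns $\hat u\in S$ and $\hat\tau\le f_R$ with the following properties.*

(i) *For any choice of the sets $J^k$ and all $1\le B\le n$,*

$$f(\hat u)\le\hat\tau+\epsilon_f(B)+2L_f\delta\sqrt B,\qquad h(\hat u)\le\epsilon_h(B)+L_h\delta\sqrt B.$$

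(ii) *If $J^k\supset J_*^k$ at Step 3, then for all $1\le B\le n^2$,*

$$f(\hat u)\le\hat\tau+\epsilon_f(B)+10L_f\delta\sqrt B,\qquad h(\hat u)\le\epsilon_h(B)+6L_h\delta\sqrt B.$$

*In particular, in case* (ii), *if $S$ contains a solution of* (1.1), *then* (1.6) *holds with $N=4n^2$.*

*Proof.* The first assertion follows from Lemmas 3.1 and 3.2. The last follows from (ii), since $\delta=2R/\sqrt N$.

(i) The last passed test has at least $n\ge B$ calls. One of its first $B$ calls, say $j$, has $\epsilon_f^j\le\epsilon_f(B)$. Since $u^j=\hat u$ and $a_j\le B$, (3.2) and (3.3) yield

$$f(\hat u)=f_j(\hat u)+\epsilon_f^j\le\hat\tau+\gamma\delta+L_f\delta\sqrt B+\epsilon_f(B),$$

where $\gamma\le L_f$. For $h$, choose $j$ among the same calls with $\epsilon_h^j\le\epsilon_h(B)$, and use (2.2).

(ii) The last test may now be shorter than $B$, so we use an accurate answer at an earlier point. The first passed test has at least $n^2\ge B$ calls, and hence $\hat k-B+1\ge k_1$. Choose

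$$j\in\{\hat k-B+1,\dots,\hat k\}\quad\text{with}\quad\epsilon_f^j\le\epsilon_f(B).$$

We first show that $u^j$ is close to $\hat u$. Take the integer $p\ge0$ with $B\le2^p<2B$, and let $j_0$ be the largest index not exceeding $j$ such that $2^p$ divides $j_0-1$. Then $\hat k-j_0\le B+2^p-2$, so

$$\hat k-j_0<2^{p+1}\quad\text{and}\quad\hat k-j_0+1<3B.$$

Put $r:=\delta\sqrt{3B}$. Both terms on the left of (3.1) are nonnegative, so

$$\rho_{\hat k}^2-\rho_{j_0}^2\le r^2\quad\text{and}\quad l_{\hat k}-l_{j_0}\le3B/n\le3\sqrt B.\tag{3.5}$$

By (2.5), $j_0\in J_*^k$ for $j_0\le k\le\hat k$. Each step in this range either keeps the trial point or moves it into $X_k\subset H(u^{j_0})$. Thus $u^k\in H(u^{j_0})$ for all these $k$, and (2.1) and (3.5) give $|u^k-u^{j_0}|\le r$. In particular,

$$|\hat u-u^j|\le2r.\tag{3.6}$$

Next, we claim that

$$f(u^j)\le\sigma_j+\epsilon_f(B)+L_fr.\tag{3.7}$$

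There are three cases.

(a) If (2.2) holds at $j$ and $a_j\le B$, then (3.7) follows from (3.3).

(b) Suppose (2.2) holds at $j$ and $a_j>B$. The test containing $j$ starts no earlier than $k_1$, and its first $B$ calls are null steps. One of them, say $j'$, has $\epsilon_f^{j'}\le\epsilon_f(B)$. Since $u^{j'}=u^j$, $\sigma_{j'}=\sigma_j$, and $a_{j'}\le B$, (3.7) follows from (3.3) at $j'$.

(c) Suppose (2.2) fails at $j$. Then $j<\hat k$, so iteration $j$ is a projection step. It comes after the first passed test, so $f_j(u^{j+1})\le\tau_j=\sigma_j$. Lemma 3.1(i) and (3.5) give $|u^{j+1}-u^j|\le r$. Hence $f_j(u^j)\le\sigma_j+L_fr$, and (3.7) follows.

Finally, (3.2) and (3.5) give

$$\sigma_j-\hat\tau=(l_{\hat k}-l_j+1)\gamma\delta\le4L_f\delta\sqrt B.$$

Combining this with (3.6) and (3.7), we obtain

$$f(\hat u)\le f(u^j)+2L_fr\le\hat\tau+\epsilon_f(B)+(4+3\sqrt3)L_f\delta\sqrt B,$$

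and $4+3\sqrt3<10$. For $h$, choose $j$ with $\epsilon_h^j\le\epsilon_h(B)$ and repeat the proofs of (3.6) and (3.7), with $0$ in place of $\sigma_j$ and (2.2) in place of (3.3). This gives $h(\hat u)\le\epsilon_h(B)+3L_hr$, and $3\sqrt3<6$. ∎

The error terms depend on $R$ only through $\delta$. Hence the radius can be found by doubling.

COROLLARY 3.4. *Let $f$ and $h$ be $L_f$- and $L_h$-Lipschitz on $\mathbb R^m$. Suppose that any $B_f$ consecutive calls include one with $\epsilon_f^k\le\epsilon_f$, and any $B_h$ consecutive calls include one with $\epsilon_h^k\le\epsilon_h$. Fix $\delta>0$ and run Algorithm 2.1 with $J^k=J_*^k$ and $R=n\delta$ for $n=1,2,4,\dots$. Then for every $u\in U$, some run ending within the first $22\max\{1,|u-\bar u|^2/\delta^2\}$ calls, and every later run, returns $\hat u$ with*

$$f(\hat u)\le f(u)+\epsilon_f+10L_f\delta\sqrt{B_f},\qquad h(\hat u)\le\epsilon_h+6L_h\delta\sqrt{B_h}.$$

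*Proof.* The first run with $u\in S$ has $n\le2\max\{1,|u-\bar u|/\delta\}$. By its end, fewer than $4n^2(1+\frac14+\cdots)=16n^2/3$ calls have been made. In this run and all later ones, $\hat\tau\le f(u)$. If $B_f\le n^2$, apply Theorem 3.3(ii). Otherwise $f(\hat u)-f(u)\le2L_fR\le2L_f\delta\sqrt{B_f}$. The argument for $h$ is the same, using $h(u)\le0$. ∎

**3.3. The general case.** We now drop (3.4). The calls of Algorithm 2.2 are numbered consecutively across runs, and $\hat u^k$ denotes the incumbent after $k$ calls.

THEOREM 3.5. *Let $f,h:\mathbb R^m\to\mathbb R$ be convex, let $U\ne\emptyset$, and suppose that $\epsilon_f^\infty<\infty$ in* (1.4). *Then, for any choice of the sets $J^k$, Algorithm 2.2 accepts infinitely many times, and*

$$\limsup_kf(\hat u^k)\le f_*+\epsilon_f^\infty,\qquad\limsup_kh(\hat u^k)\le\epsilon_h^\infty.$$

*This includes the cases where $f_*=-\infty$ or $f_*$ is not attained.*

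*Proof.* Let $k$ be the first call of a passed test in run $s$, and let $n=2^s$. By Lemma 3.1(iii), $s\le k<16n^2/3$, so $\sqrt k/3<n$. By Lemma 3.1(ii),

$$W_k\text{ is contained in the first }n\text{ calls of this test}.\tag{3.8}$$

We show that $i\to\infty$. Otherwise $i$ and $R=R_i$ are eventually constant, and every late run passes a test but violates (2.6). Let $M$ bound $|f|$ and $|h|$ on the ball $\{u:|u-\bar u|\le R+1\}$. If $\varphi$ is an affine minorant of $f$ or $h$ and $x\in S$, maximizing $\varphi$ over the unit ball around $x$ gives

$$|\nabla\varphi|\le M-\varphi(x).\tag{3.9}$$

Put $e:=\epsilon_f^\infty+1$. For large $s$, (3.8) shows that the first passed test of run $s$ contains a call with $\epsilon_f^j\le e$. Hence $v\ge-M-e$, and $\gamma\le2M+e$ by (3.9). By (3.2),

$$\hat\tau\ge-M',\qquad M':=M+e+2R(2M+e).$$

Let $j$ be one of the first $n$ calls of the last passed test. If $f_j(\hat u)>\hat\tau$, then $|g_f^j|\le M+M'$ by (3.9), so (3.2) and (3.3) yield

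$$f_j(\hat u)-\hat\tau\le\gamma\delta+(M+M')\delta\sqrt n\le(3M+e+M')R/\sqrt n.$$

If $h_j(\hat u)>0$, then $|g_h^j|\le M$ by (3.9), and (2.2) yields $h_j(\hat u)\le MR/\sqrt n$. Both bounds tend to zero as $s\to\infty$. Thus (2.6) holds for large $s$, a contradiction.

Now fix $u\in U$. Since $R_i\to\infty$, all late runs have $u\in S$. By Lemma 3.2, each of them passes a test and has $\hat\tau\le f(u)$. From then on, $i$ can increase only through acceptance, so there are infinitely many acceptances.

For a late accepted run, let $k$ be the first call of its last passed test. By (2.6) and (3.8),

$$f(\hat u)\le f(u)+\frac1i+\min_{j\in W_k}\epsilon_f^j,\qquad h(\hat u)\le\frac1i+\min_{j\in W_k}\epsilon_h^j.$$

Both $i$ and $k$ tend to infinity along the accepted runs. Take upper limits, and then the infimum over $u\in U$. ∎

*Remark 3.6.* (i) If $\epsilon_f^\infty=\epsilon_h^\infty=0$, every cluster point of $\{\hat u^k\}$ solves (1.1). If (1.1) has a Lagrange multiplier $\mu$ and $\epsilon_h^\infty<\infty$, then $f+\mu h\ge f_*$ on $C$ gives $\liminf_kf(\hat u^k)\ge f_*-\mu\epsilon_h^\infty$, as in [Kiw08, Lem. 3.3]. We do not claim the further properties that [Kiw08] proves for exact oracles, such as preservation of feasibility or convergence to a single point.

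(ii) The proofs of Theorems 3.3(i) and 3.5 use only windows in which the trial point is constant. In these two results, the maximum defining $\epsilon_f(B)$, $\epsilon_h(B)$ and the upper limit in (1.4) may therefore be restricted to such windows.

(iii) Suppose the oracle is randomized and, conditionally on the past, each call has $\epsilon_f^k\le\epsilon$ with probability at least $p>0$. The probability that $W_k$ contains no such call is at most $(1-p)^{\sqrt k/3}$, which is summable. By the Borel–Cantelli lemma, $\epsilon_f^\infty\le\epsilon$ almost surely, however small the unknown $p$ is. The same applies to $h$.

(iv) Suppose $f$ and $h$ are $L$-Lipschitz on $\mathbb R^m$ and $R_i\le i$. Since $i\le s$, relations (2.2), (3.2), and (3.3) bound $f_j(\hat u)-\hat\tau$ and $h_j(\hat u)$ in (2.6) by $2Ls2^{-s/2}$. Hence all late runs are accepted, and Theorem 3.3 applies to each of them.

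**3.4. Lower bounds.** The first bound adapts the resisting oracle of [NeY83]. One additional direction hides the evaluation error.

THEOREM 3.7. *Let $1\le B\le N$ be integers, $q:=\lfloor N/B\rfloor+1$, $m\ge2q+1$, $C=\mathbb R^m$, and $\bar u=0$. Let $R,L_f,L_h>0$, $0\le\epsilon_f\le L_fR/2$, and $0\le\epsilon_h\le L_hR/2$. Consider a deterministic method that knows these data, makes at most $N$ calls, and returns $\hat u$. There exist convex $L_f$- and $L_h$-Lipschitz functions $f$ and $h$, for which* (1.1) *has a solution of norm $R$, and an oracle* (1.2) *with errors $\epsilon_f$, $\epsilon_h$ at the calls $B,2B,\dots$, such that*

$$f(\hat u)-f_*\ge\epsilon_f+L_fR\sqrt{\frac{B}{8N}},\qquad h(\hat u)\ge\epsilon_h+L_hR\sqrt{\frac B{8N}}.$$

*Proof.* We may assume that exactly $N$ calls are made. Put $\beta:=R/\sqrt{2q}$. For orthonormal vectors $w_0,\dots,w_q$ to be chosen below, let

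$$\varphi(u):=\max\{-\beta,\langle w_1,u\rangle,\dots,\langle w_q,u\rangle\},\qquad\psi(u):=\max\{0,1-\sqrt2\langle w_0,u\rangle/R\},$$

$$f:=L_f(\varphi+\beta)/\sqrt2+\epsilon_f\psi,\qquad h:=L_h(\varphi+\beta)/\sqrt2+\epsilon_h\psi.$$

By orthogonality, the subgradients of $f$ have squared norm at most $L_f^2/2+2\epsilon_f^2/R^2\le L_f^2$, and similarly for $h$. Both functions are nonnegative and vanish at

$$u_*:=Rw_0/\sqrt2-\beta(w_1+\dots+w_q).$$

Thus $u_*$ solves (1.1), $f_*=0$, and $|u_*|=R$.

At a call whose index is not a multiple of $B$, return $f_k=h_k=0$. At call $iB$, with trial point $y_i$, choose a unit vector $w_i$ orthogonal to $w_1,\dots,w_{i-1}$ and $y_1,\dots,y_i$. Pick $t\in\{1,\dots,i\}$ maximizing $\langle w_t,y_i\rangle$, and return $L_f$ and $L_h$ times $(\langle w_t,\cdot\rangle+\beta)/\sqrt2$. After the last call, put $y_q:=\hat u$ and choose $w_q$ by the same rule. Then choose $w_0$ orthogonal to $w_1,\dots,w_q$ and $y_1,\dots,y_q$, which is possible since $m\ge2q+1$.

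All answers satisfy (1.2). For $1\le i\le q$, we have $\varphi(y_i)=\max_{1\le t\le i}\langle w_t,y_i\rangle\ge0$ and $\psi(y_i)=1$. Hence the errors at the calls $iB$ are $\epsilon_f$ and $\epsilon_h$, and

$$f(\hat u)\ge\epsilon_f+\frac{L_fR}{2\sqrt q},\qquad h(\hat u)\ge\epsilon_h+\frac{L_hR}{2\sqrt q}.$$

It remains to note that $q\le2N/B$. ∎

The second bound shows that the gaps between accurate answers cannot be left completely unrestricted, even in one dimension.

THEOREM 3.8. *Let $C=[0,1]$, and let $h\equiv-1$ be evaluated exactly. No deterministic method, calling the oracle indefinitely and reporting $\hat u^k\in C$ after call $k$, satisfies*

$$\limsup_kf(\hat u^k)\le f_*+\liminf_k\epsilon_f^k$$

*for all Lipschitz convex $f$ and all oracles* (1.2) *with bounded errors.*

*Proof.* Suppose such a method exists. For $s\ge1$, let

$$\varphi_s(u):=-2^{-s}(1+u)\ \ (s\text{ odd}),\qquad\varphi_s(u):=-2^{-s}(2-u)\ \ (s\text{ even}).$$

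Then $\varphi_s\le|\cdot|$ on $\mathbb R$, and $-2^{1-s}\le\varphi_s\le-2^{-s}$ on $C$. Hence $F_s:=\max_{t\le s}\varphi_t$ coincides with $\varphi_s$ on $C$.

The oracle works in stages and returns $\varphi_s$ throughout stage $s$. An odd stage ends at its first call with $\hat u^k\ge1/2$. An even stage ends at its first call with $u^k<1/s$.

Suppose stage $s$ never ends. Then the answers are valid and eventually exact for $f=F_s$, so $\hat u^k$ converges to the minimizer of $\varphi_s$ on $C$. For odd $s$ this minimizer is 1, so the stage does end. For even $s$, we have $\hat u^k\to0$, while all trial points of the stage lie in $[1/s,1]$. On this interval,

$$G(u):=\max\{F_s(u),1-2su\}$$

coincides with $F_s$. The answers are therefore valid and eventually exact for $f=G$ as well. But $G(\hat u^k)\to1$ and $\min_CG<0$, which contradicts the assumed guarantee.

Thus every stage ends. The resulting answers are valid for $f=|\cdot|$, with errors of at most 2. The last error of an even stage $s$ is below $1/s+2^{1-s}$, so $\liminf_k\epsilon_f^k=0$. Yet $f_*=0$ and $f(\hat u^k)\ge1/2$ infinitely often, a contradiction. ∎

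## 4. Modifications.

**4.1. Longer windows.** Let $w:\mathbb N\to\{1,2,\dots\}$ be any prescribed function. Whenever Algorithm 2.2 requests an answer and the next oracle call has index $k$, make $w(k)$ calls at the requested point. Pass on the minorant of $f$, and the minorant of $h$, that is highest at that point. The errors of this composite answer are the minima of the individual errors. Applying Theorem 3.5 to the composite oracle shows that it remains true with $W_k$ replaced by $\{k,\dots,k+w(k)-1\}$ in (1.4). So any growth of the gaps that is bounded in advance can be handled, whereas by Theorem 3.8 arbitrary gaps cannot.

**4.2. Several constraints.** Suppose there are finitely many constraints, each with its own minorant at every call. Impose the conditions on $h$ in (2.2), (2.3), and (2.6) for each constraint separately. Lemma 3.1(i) needs just one violated inequality, and the later proofs bound each function on its own. Theorems 3.3 and 3.5 therefore hold for every constraint with its own errors, window length, and Lipschitz constant. The bound on the number of calls is unchanged.

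**4.3. Larger bundles and scaling.** One may add to (2.3) any inequalities $f_j(u)\le\tau_k$ and $h_j(u)\le0$ from earlier calls. This preserves the inclusion $T(\tau_k)\subset X_k$, and the proofs are unaffected.

The iterates of Algorithm 2.1 do not change if $f$ and $h$, together with their minorants, are multiplied by two arbitrary positive constants. By comparison, sensitivity to constraint scaling is reported for the method of centers in [Kiw08, section 5]. In Algorithm 2.2, only the acceptance test (2.6) depends on the scaling.

## 5. Column generation with heuristic pricing.

Following [Kiw08, section 5], consider the dual pair of linear programs

$$z_*:=\min\{c\lambda:A\lambda\ge b,\ \lambda\ge0\}=\max\{ub:uA\le c,\ u\ge0\},\tag{5.1}$$

where $c>0$ and the primal problem is feasible. Let $\bar\lambda$ and $u_*$ be primal and dual solutions, and put $\bar\mu:=\sum_t\bar\lambda_t$. The dual problem has the form (1.1) with

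$$C=\mathbb R_+^m,\qquad f(u)=-ub,\qquad h(u)=\max_t(uA_t-c_t),$$

where $A_t$ is column $t$ of $A$. We take $\bar u=0\in U$, so every run passes a test. The Lipschitz constants are $L_f=|b|$ and $L_h=\max_t|A_t|$.

The objective is exact, that is, $f_k=f$. At call $k$ a pricing heuristic returns an arbitrary column $t_k$, which gives $h_k(u)=uA_{t_k}-c_{t_k}$. After a run, let $\hat\lambda$ minimize

$$P(\lambda):=c\lambda+R\,|(b-A\lambda)_+|$$

over all $\lambda\ge0$ supported on the columns returned in that run. Here $(\cdot)_+$ is the componentwise positive part. Computing $\hat\lambda$ requires storing these columns, but no further pricing.

LEMMA 5.1. *We have $P(\hat\lambda)\le z_*+\bar\mu h(\hat u)+f(\hat u)-\hat\tau$.*

*Proof.* The answers of the run are also valid when $h$ is replaced by the maximum of the returned functions $h_k$. Applying Lemma 3.2 to that problem gives

$$-\hat\tau\ge\max\{ub:u\in S,\ uA_{t_k}\le c_{t_k}\text{ for all calls }k\text{ of the run}\}.$$

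The point $0\in S$ satisfies these constraints strictly, and $\max_{u\in S}u(b-A\lambda)=R|(b-A\lambda)_+|$. By Lagrangian duality, the right side equals $P(\hat\lambda)$. On the other hand,

$$-f(\hat u)=\hat ub\le\hat uA\bar\lambda\le z_*+\bar\mu h(\hat u).$$

Combining this with $P(\hat\lambda)\le-\hat\tau$ proves the lemma. ∎

THEOREM 5.2. (i) *Consider a run with $J^k\supset J_*^k$ and $R>|u_*|$. For $1\le B\le n^2$, put*

$$\eta:=\bar\mu\big[\epsilon_h(B)+6L_h\delta\sqrt B\big]+2|b|\delta.$$

*Then $c\hat\lambda\le z_*+\eta$ and $|(b-A\hat\lambda)_+|\le\eta/(R-|u_*|)$.*

(ii) *If $\epsilon_h^\infty<\infty$, the vectors $\hat\lambda$ of the accepted runs of Algorithm 2.2 form a bounded sequence. Each of its cluster points is primal feasible and has cost at most $z_*+\bar\mu\epsilon_h^\infty$.*

*Proof.* (i) In Lemma 5.1, bound $f(\hat u)-\hat\tau$ by Theorem 3.3(i) with window length 1, and bound $h(\hat u)$ by Theorem 3.3(ii). This gives $P(\hat\lambda)\le z_*+\eta$, and hence the first claim. The second follows because

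$$c\hat\lambda\ge u_*A\hat\lambda\ge z_*-|u_*|\,|(b-A\hat\lambda)_+|.$$

(ii) In an accepted run, $f(\hat u)-\hat\tau\le1/i$ by (2.6). Lemma 5.1 and Theorem 3.5 give $\limsup P(\hat\lambda)\le z_*+\bar\mu\epsilon_h^\infty$ along the accepted runs. Both terms of $P$ are nonnegative, so the cost bound follows. The sequence is bounded because $c>0$, and its cluster points are feasible because $R_i\to\infty$. ∎

*Remark 5.3.* Part (ii) is the counterpart of [Kiw08, Thm. 5.2], with $\epsilon_h^\infty$ in place of a bound on the pricing errors. By Remark 3.6(iii), the cluster points are almost surely optimal for any randomized heuristic that finds a best column with conditional probability bounded away from zero. By Remark 3.6(ii), they are also optimal for partial pricing, in which finitely many blocks of columns are scanned cyclically and each call returns a best column of one block.
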